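# Understanding the Limits of Optimal Transport with Diffusion Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion sampler couples a Gaussian seed with a data point, and for the probability flow ODE this coupling is widely regarded as almost optimal transport. Exact optimality is known to fail, but the discrepancies reported in experiments are at machine precision. This has led to the hypothesis that the flow is approximately optimal for every distribution. We disprove the hypothesis, and show that no efficient black-box change of sampler can restore it. We construct smooth densities on $\mathbb R^d$ for which the exact flow costs at least $1.14$ times the optimum. The same factor holds for every sampler that uses $e^{cd}$ training points and score evaluations, even with score error $e^{-cd}$ in $L^2$ and unlimited computation. On these instances, no such sampler improves on the flow by more than one percent. In the other direction, a slightly stochastic DDIM sampler with polynomially many steps attains half of the optimal seed–output correlation, up to an arbitrarily small additive error, for every distribution with a finite fourth moment.

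## 1 Introduction

Diffusion models generate data by reversing a noising process (Song et al., 2021b). With the deterministic DDIM sampler (Song et al., 2021a), they also pair each Gaussian seed with an output. This pairing is used for editing, translation and distillation. Methods such as reflow (Liu et al., 2023) and minibatch optimal transport (Pooladian et al., 2023; Tong et al., 2024) are designed to lower its transport cost.

Khrulkov et al. (2023) proved that the DDIM pairing is optimal for Gaussian data. Lavenant and Santambrogio (2022) showed that it is not always optimal, without giving the size of the gap. Khrulkov et al. measured relative gaps below $10^{-14}$ on synthetic data, and found agreement to machine precision even on the counterexample. They hypothesized that optimality holds, at least approximately, for arbitrary distributions or a very large class of them. They also pointed to the difficulty of finding an example with a visible gap. We study this problem for all samplers at once:

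> **If a diffusion model has learned a distribution accurately, can it transport noise to data at nearly the optimal cost?**

The answer has three parts.

- **The exact flow.** The probability flow ODE can cost $14\%$ more than optimal transport (Theorem 3.1).
- **Arbitrary samplers.** Beating this factor requires exponentially many score evaluations or training points (Theorem 3.2), although sampling from the same distributions takes only polynomially many.
- **A guarantee.** DDIM with a small amount of added noise recovers half of the optimal correlation in polynomial time, from $L^2$-accurate scores alone (Theorem 4.1).

With learned scores, the optimal correlation can thus be attained up to a constant factor, but it admits no approximation scheme.

**Related Literature.** The flow map goes back to Otto and Villani (2000) and Kim and Milman (2012). Tanana (2021) separated it from the Brenier map for anisotropic Gaussian references. Taşkesen et al. (2023) proved that semi-discrete transport is #P-hard to solve to high precision. Statistical lower bounds (Niles-Weed and Rigollet, 2022) allow access to samples only. Xun and Price (2026) proved a $\widetilde\Omega(\sqrt d)$ query lower bound for sampling with approximate scores. We use the same kind of oracle, but constrain the coupling and obtain an exponential bound. Zadik (2026) and Zhilova (2027) relate Gaussian width and optimal correlation to the integrated denoising error, and we use an inequality from the latter.

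Our instances rely on random coding and soft covering (Wyner, 1975; Han and Verdú, 1993). Their decoding threshold is analogous to the collapse transition of Biroli et al. (2024). The numerical gap comes from a comparison between gradient flow and constrained least squares, of the type studied by Ali et al. (2019).

**Organization of the paper.** Section 2 sets up the samplers and the transport problem. Section 3 gives the lower bounds, Section 4 gives the guarantee, and Section 5 concludes. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Diffusion Models and the Probability Flow

Let $\gamma$ be the standard Gaussian law, and let $X\sim p$ and $Z\sim\gamma$ be independent vectors in $\mathbb R^d$. Write $p_t$ for the law of $e^{-t}X+\sqrt{1-e^{-2t}}Z$. The probability flow

$$\frac{dY_t}{dt}=-\nabla\log\frac{dp_t}{d\gamma}(Y_t),\qquad Y_0\sim p,\tag{1}$$

has marginals $p_t$. It couples the output $Y_0$ with the seed $Y_\infty\sim\gamma$ at cost

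$$\mathrm{Cost}_{\rm ODE}(p)=\mathbb E|Y_0-Y_\infty|^2.$$

A *score oracle with error $\varepsilon_{\rm sc}$* is a measurable function $\hat s$ such that

$$(1-e^{-2t})\,\mathbb E_{p_t}|\hat s(t,\cdot)-\nabla\log p_t|^2\le\varepsilon_{\rm sc}^2\qquad\text{for all }t>0.$$

### 2.2 Discretization with Adjustable Stochasticity

Let $q_\sigma$ be the law of $X+\sigma Z$. The noise predictor is

$$\phi_\sigma(y)=\mathbb E[Z\mid X+\sigma Z=y]=-\sigma\nabla\log q_\sigma(y).$$

With $e^{-2t}=(1+\sigma^2)^{-1}$, the estimate $\hat\phi_\sigma(y)=-\sqrt{1-e^{-2t}}\,\hat s(t,e^{-t}y)$ has $L^2(q_\sigma)$ error at most $\varepsilon_{\rm sc}$. For every stochasticity level $\eta\ge0$, the equation

$$dU_\sigma=(1-\eta^2)\phi_\sigma(U_\sigma)\,d\sigma+\eta\sqrt{2\sigma}\,dB_\sigma\tag{2}$$

preserves the marginals $q_\sigma$ (Karras et al., 2022; Zhang et al., 2023). Reversing it and freezing the predictor on a decreasing grid $(\sigma_k)$ gives

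$$\hat U_{k+1}=\hat U_k-(1+\eta^2)(\sigma_k-\sigma_{k+1})\hat\phi_{\sigma_k}(\hat U_k)+\eta\sqrt{\sigma_k^2-\sigma_{k+1}^2}\,Z_k,\qquad \hat U_0=\sigma_0Z,\tag{3}$$

with independent $Z_k\sim\gamma$. The case $\eta=0$ is DDIM.

### 2.3 Optimal Transport

Let $G(p)$ be the maximum of $\mathbb E\langle X,Z\rangle$ over couplings of $p$ and $\gamma$. Then

$$W_2^2(p,\gamma)=\mathbb E|X|^2+d-2G(p).\tag{4}$$

Cost and correlation have the same optimizers, but different approximation ratios. A coupling with correlation $G(p)/2$ achieves half of the largest possible saving in cost over independent pairing.

## 3 Theory on the transport gap

**Definition 3.1.** A *sampler with $Q$ calls* is a randomized algorithm that receives a seed $Z\sim\gamma$, makes at most $Q$ adaptive calls, and outputs $\hat X\in\mathbb R^d$. A call either evaluates $\hat s$ at a chosen point $(t,y)$ or draws a fresh sample from $p$. Computation is unrestricted.

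Training counts as part of the run. The definition therefore includes reflow, distillation and minibatch transport, as well as any ODE or SDE solver.

### 3.1 A mixture with two frequencies

Suppose that $29$ divides $d$. Split the coordinates into blocks $B_1,B_2$ of sizes $n_j=\alpha_jd$, where $\alpha_j=w_j/29$. We use the following constants.

| Block $j$ | $w_j$ | $\rho_j$ | $b_j$ |
|---|---|---|---|
| 1 (slow) | $27$ | $0.997$ | $0.996$ |
| 2 (fast) | $2$ | $1/32$ | $1/6$ |

Fix a small amplitude $a\in(0,1/2)$ and a large frequency $\omega$, both independent of $d$. Put $\omega_j=\omega\sqrt{\log(1/\rho_j)}$ and $t_*=\omega^{-2}$. For $\xi\in\{\pm1\}^d$, define

$$m_{j,t}(y)=a\,e^{-\omega_j^2(1-e^{-2t})/2}\sin(\omega_je^{-t}y),\qquad f_{\xi,t}(y)=\prod_{j=1}^2\prod_{i\in B_j}\bigl(1+\xi_im_{j,t}(y_i)\bigr).$$

The function $m_{j,t}$ is odd, and is the image of $a\sin(\omega_j\,\cdot)$ under the Ornstein–Uhlenbeck semigroup. Hence $f_{\xi,t}\gamma$ is a product probability measure, obtained by noising $f_{\xi,0}\gamma$ for time $t$.

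Draw a *code* $\xi^1,\dots,\xi^N$ of independent uniform sign vectors, and set

$$p=F_0\gamma,\qquad F_t=\frac1N\sum_{k=1}^Nf_{\xi^k,t}.\tag{5}$$

Then $p_t=F_t\gamma$. We choose $N=e^{\Theta(d)}$ so that the components can be distinguished up to time $t_*$ and merge shortly afterwards.

The following first-order calculation motivates the constants. Reducing the amplitude in block $j$ from $a$ to $as_j$ has a transport cost proportional to $\mathcal C(s)$, and leaves an amount of information about the component proportional to $\mathcal I(s)$, where

$$\mathcal C(s)=\sum_j\frac{w_j(1-s_j)^2}{\log(1/\rho_j)},\qquad\mathcal I(s)=\sum_jw_js_j^2.$$

Once $\mathcal I(s)$ falls below $\mathcal I(\rho)$, the mixture is nearly Gaussian. Diffusion uses one noise level for both blocks, which forces $s=\rho$. An optimal coupling is free to use $s=b$, and

$$\mathcal I(\rho)-\mathcal I(b)>0.0002,\qquad\frac{\mathcal C(\rho)}{\mathcal C(b)}=\frac{0.62245\ldots}{0.54453\ldots}>1.143.\tag{6}$$

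### 3.2 The exact probability flow

The first theorem involves neither score error nor discretization. Its proof is in Appendix C.1.

**Theorem 3.1.** For every sufficiently large $d$, there is a law $p\ne\gamma$ on $\mathbb R^d$, with $\log(dp/d\gamma)$ smooth and bounded, such that

$$\mathrm{Cost}_{\rm ODE}(p)\ge1.14\,W_2^2(p,\gamma).$$

### 3.3 Arbitrary samplers

To beat the flow, a sampler must find a codeword that is unusually well correlated with its seed on one block. Such codewords exist, but an accurate oracle can conceal them. The proof of the next theorem is in Appendix C.2.

**Theorem 3.2.** There is a universal $c>0$ such that the following holds for all sufficiently large $d$. For every sampler with at most $e^{cd}$ calls, there are a law $p$ as in Theorem 3.1 and a score oracle with error at most $e^{-cd}$ for which

$$W_2(\mathrm{Law}(\hat X),p)\le c\sqrt d$$

implies both

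$$\mathbb E|\hat X-Z|^2\ge\max\bigl\{1.14\,W_2^2(p,\gamma),\ 0.99\,\mathrm{Cost}_{\rm ODE}(p)\bigr\}\tag{7}$$

and

$$\mathbb E\langle\hat X,Z\rangle\le(1-c)\,G(p).\tag{8}$$

*Remark.* Khrulkov et al. test optimality by generating a batch of seed–output pairs and rematching them optimally. Rematching the outputs of a sampler defines another sampler, with the same output law by exchangeability. By Theorem 3.2, batches of subexponential size cannot close the gap. Passing this test therefore does not certify near-optimality in high dimension.

## 4 A general guarantee on the correlation

We now show that a constant fraction of the optimal correlation is always within reach. No regularity of the true or estimated score is required.

**Assumption 4.1.** The data satisfy $\mathbb E|X|^4\le R^4$ for a known $R>0$.

The instances of Section 3 qualify, since they have $\mathbb E|X|^4=d^2+2d$.

**Theorem 4.1.** There is a universal $C$ with the following property. Let $\varepsilon\in(0,1/2]$, let Assumption 4.1 hold, and let $\varepsilon_{\rm sc}\le(\varepsilon/d)^C$. For parameters depending only on $d,\varepsilon,R$, sampler (3) followed by projection onto a ball makes at most $(d/\varepsilon)^C$ calls and satisfies

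$$W_2(\mathrm{Law}(\hat X),p)\le\varepsilon R,\qquad\mathbb E\langle\hat X,Z\rangle\ge\tfrac12G(p)-\varepsilon R.$$

A positive $\eta$ makes the joint law of seed and output stable under score error and discretization. The next proposition shows that a small $\eta$ retains the required correlation. Both results are proved in Appendix D.

**Proposition 4.1.** Let $p$ have compact support and $\mathbb E|X|^2\le1$. For $\eta\in[0,1]$ and $0<\sigma_-<\sigma_+$, the solution of (2) with marginals $q_\sigma$ satisfies

$$\mathbb E\Bigl\langle U_{\sigma_-},\frac{U_{\sigma_+}}{\sigma_+}\Bigr\rangle\ge\Bigl(\frac{\sigma_-}{\sigma_+}\Bigr)^{\eta^2}\Bigl[\frac{1-\eta^2}{2}G(p)-2d\sigma_--\frac1{\sigma_+}\Bigr].$$

## 5 Conclusion and Further Directions

Accurate scores suffice for efficient sampling and for a constant fraction of the optimal correlation. They do not suffice for near-optimal transport.

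We have not determined the best constants. The constant in (8) is small, and the lower bounds are asymptotic in $d$. Theorem 3.2 also uses the oracle's freedom to err on exponentially unlikely inputs, so it does not cover oracles that are exact everywhere. It would be useful to identify conditions on the data under which the gap disappears.

## Appendix A. Lemmas on entropy and denoising

We collect the cited results used below. Write $\|V\|=(\mathbb E|V|^2)^{1/2}$.

**Lemma A.1** (Talagrand's inequality and its flow form; Otto and Villani, 2000). Every law $\nu$ satisfies $W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)$. For the densities (5), the flow satisfies $\|Y_\infty-Y_t\|^2\le2\,\mathrm{KL}(p_t\|\gamma)$.

The second statement holds because $H_t=\mathrm{KL}(p_t\|\gamma)$ obeys $-\dot H_t=\|\dot Y_t\|^2\ge2H_t$, by the Gaussian log-Sobolev inequality. Hence $\|\dot Y_t\|\le-\frac d{dt}\sqrt{2H_t}$.

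**Lemma A.2** (Lehec, 2013). If $B$ is a Brownian motion and $v$ is an adapted drift, the relative entropy of the law of $B+\int_0^\cdot v_s\,ds$ with respect to Wiener measure is at most $\frac12\mathbb E\int|v_s|^2ds$.

**Lemma A.3.** Let $p$ have compact support. Put $A_\sigma(y)=\mathrm{Cov}(Z\mid X+\sigma Z=y)$, and let $e(\sigma)=\sigma^2\mathbb E_{q_\sigma}\operatorname{tr}A_\sigma$ be the minimum mean squared error for estimating $X$.

1. (Payaró and Palomar, 2009.) $e'(\sigma)=2\sigma\,\mathbb E_{q_\sigma}\operatorname{tr}A_\sigma^2$.
2. (Zhilova, 2027.) $G(p)\le\int_0^\infty e(1/u)\,du=\int_0^\infty e(\sigma)\sigma^{-2}d\sigma$.

## Appendix B. Useful propositions

In Appendices B and C, asymptotic notation refers to $d\to\infty$ with the other parameters fixed, unless stated otherwise. With $L=\omega_2$, we have

$$|\nabla\log f_{\xi,t}(y)|\le L\sqrt d\,e^{-t}.\tag{9}$$

The same bound holds for $\nabla\log F_t$, which is a convex combination of these vectors.

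### B.1 Choice of constants

Taking expectations under the one-dimensional standard Gaussian, define

$$h_j=\|\sin(\omega_j\cdot)\|,\qquad g_j=\|\cos(\omega_j\cdot)\|,\qquad u_j(t)=\|m_{j,t}\|,$$

$$\kappa_j(t)=\mathbb E[(1+m_{j,t})\log(1+m_{j,t})],\qquad I_j(t)=\mathbb E\frac{(\partial_ym_{j,t})^2}{1+m_{j,t}},\qquad\ell_j(t)=\int_0^t\sqrt{I_j(s)}\,ds.$$

By reflection, these are unchanged if $m_{j,t}$ is replaced by $-m_{j,t}$. Both $u_j$ and $\kappa_j$ are nonincreasing, since the semigroup contracts $L^2$ norms and relative entropy.

Put $t_j=\omega_j^{-2}\log(1/b_j)$, and let $r_j>0$ solve

$$g_jr_j+r_j^2/2=ah_j^2-u_j(t_*)h_j.\tag{10}$$

Finally, set

$$\Lambda=\sum_j\frac{\alpha_jr_j^2}{\omega_j^2},\qquad\Lambda_+=\sum_j\alpha_j\ell_j(t_*)^2,\qquad\Lambda_0=\sum_j\alpha_j\ell_j(t_j)^2,$$

$$K_*=\sum_j\alpha_j\kappa_j(t_*),\qquad K_0=\sum_j\alpha_j\kappa_j(t_j).$$

**Proposition B.1.** One can fix $a$ and $\omega$ so that $K_0<K_*$, $\Lambda>1.142\,\Lambda_0$ and $\Lambda>0.999\,\Lambda_+$.

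*Proof.* Fix $a$ and let $\omega\to\infty$. At time $t=x/\omega_j^2$, the variable $m_{j,t}$ converges in law to $ae^{-x}\sin\Theta$, with $\Theta$ uniform on $[0,2\pi]$. Therefore

$$h_j,g_j\to2^{-1/2},\qquad u_j(t)\to ae^{-x}/\sqrt2,\qquad\kappa_j(t)\to a^2e^{-2x}/4+O(a^4).$$

Using $1+m_{j,t}\ge1-a$ in $I_j$ and integrating gives

$$\limsup_{\omega\to\infty}\ \omega_j\ell_j(t)\le\frac{a(1-e^{-x})}{\sqrt{2(1-a)}}.$$

Here $e^{-x}=\rho_j$ at $t_*$, and $e^{-x}=b_j$ at $t_j$. By (10), $r_j\to a(1-\rho_j)(1+O(a))/\sqrt2$.

Thus, up to factors $1+O(a)$, the quantity $58\omega^2\Lambda/a^2$ tends to $\mathcal C(\rho)$. The corresponding upper limits for $\Lambda_+$ and $\Lambda_0$ are at most $\mathcal C(\rho)$ and $\mathcal C(b)$. Also,

$$116(K_*-K_0)/a^2\to\mathcal I(\rho)-\mathcal I(b)+O(a^2).$$

By (6), it suffices to take $a$ small and then $\omega$ large. ∎

### B.2 A lower bound on displacement

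For $\psi:\mathbb R\to\mathbb R$, write

$$|\psi(y)|_j^2=\frac1{n_j}\sum_{i\in B_j}\psi(y_i)^2,\qquad S_j(\xi,y)=\frac1{n_j}\sum_{i\in B_j}\xi_i\sin(\omega_jy_i).$$

For small $\zeta,\tau>0$, we use three terms.

- A point $z$ is *regular* if $|\sin(\omega_jz)|_j\le h_j+\zeta$ and $|\cos(\omega_jz)|_j\le g_j+\zeta$ for both $j$.
- A word $\xi$ is *aligned* with $z$ if $S_j(\xi,z)>(u_j(t_*)+\zeta)(h_j+\zeta)+\zeta$ for some $j$.
- A point $x$ *fits* $\xi$ if $S_j(\xi,x)\ge ah_j^2-\zeta$ for both $j$, and $\log f_{\xi,0}(x)\ge d(K_*-\tau)$.

**Proposition B.2.** One can fix $\zeta>0$ so that the following holds. If $z$ is regular, $x$ fits $\xi$, and $\xi$ is not aligned with $z$, then $|x-z|^2\ge0.9995\,\Lambda d$.

*Proof.* Let $r^2=\omega_j^2n_j^{-1}\sum_{i\in B_j}(x_i-z_i)^2$, with $r\ge0$. Taylor's formula and Cauchy–Schwarz give

$$(g_j+\zeta)r+r^2/2\ \ge\ S_j(\xi,x)-S_j(\xi,z)\ \ge\ ah_j^2-2\zeta-(u_j(t_*)+\zeta)(h_j+\zeta).$$

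Comparison with (10) shows that $r^2\ge0.9995\,r_j^2$ if $\zeta$ is small enough. Multiply by $n_j/\omega_j^2$ and sum over $j$. ∎

Now fix $\tau>0$ and the code size so that

$$\tau\le\zeta^2/58,\qquad2\tau<K_*-K_0,\qquad10\tau\le10^{-8}\Lambda,\qquad N=\lceil e^{d(K_*-2\tau)}\rceil.\tag{11}$$

**Proposition B.3.** Each statement below holds with probability $1-e^{-\Omega(d)}$, uniformly in $\xi$ and $t$.

1. If $V\sim f_{\xi,t}\gamma$ and $t\le t_*$, then $\log f_{\xi,t}(V)\ge d(K_*-\tau/2)$.
2. If $V\sim f_{\xi,0}\gamma$, then every point within $\delta\sqrt d$ of $V$ fits $\xi$. Here $\delta>0$ is a constant.
3. If $V\sim f_{\xi,t_*}\gamma$, then $V$ is regular and $\xi$ is not aligned with $V$.
4. A point $Z\sim\gamma$ is regular.

*Proof.* All the statistics are sums of independent bounded variables, so by Hoeffding's inequality it suffices to compute their means.

In (1), the mean is $d\sum_j\alpha_j\kappa_j(t)\ge dK_*$. In (2), $S_j$ has mean $ah_j^2$, and both $S_j$ and $d^{-1}\log f_{\xi,0}$ are $O(d^{-1/2})$-Lipschitz. Together with (1), this gives the claim. In (3), $S_j$ has mean $\mathbb E[m_{j,t_*}\sin(\omega_j\cdot)]\le u_j(t_*)h_j$. In (3) and (4), the even functions $\sin^2$ and $\cos^2$ have their Gaussian means, because $m_{j,t}$ is odd. ∎

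### B.3 An upper bound on the optimal cost

**Proposition B.4.** For large $d$, with probability at least $1/2$ over the code,

$$W_2^2(p,\gamma)\le(\Lambda_0+o(1))d,\qquad\mathrm{KL}(p_{t_*}\|\gamma)\le5\tau d.$$

*Proof.* Let $\tilde p$ be obtained from $p$ by noising block $j$ for time $s_j$. Let $\tilde f_k$ be the densities of its components relative to $\gamma$, and draw $V\sim\tilde f_1\gamma$.

For fixed $y$, the average of $\tilde f_k(y)$ over $\xi^k$ is one. Symmetry and Jensen's inequality over $\xi^2,\dots,\xi^N$ give

$$\mathbb E\,\mathrm{KL}(\tilde p\|\gamma)\le\mathbb E\log\Bigl(1+\frac{\tilde f_1(V)}N\Bigr)\le\Bigl(d\sum_j\alpha_j\kappa_j(s_j)-\log N\Bigr)_++O(\sqrt d).$$

The last step uses $\log(1+e^x)\le\log2+x_+$ and $\operatorname{Var}\log\tilde f_1(V)=O(d)$.

For $s_1=s_2=t_*$, the bound is $2\tau d+O(\sqrt d)$. By Markov's inequality, the second assertion fails with probability at most $2/5+o(1)$.

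For $s_j=t_j$, the bound is $O(\sqrt d)$ by (11). Lemma A.1 then gives $W_2^2(\tilde p,\gamma)\le d^{3/4}$ with probability $1-o(1)$. Within each component, move every coordinate along its own one-dimensional probability flow, whose $L^2$ speed is $\sqrt{I_j}$. This shows that

$$W_2^2(p,\tilde p)\le\sum_jn_j\ell_j(t_j)^2=\Lambda_0d.$$

The triangle inequality gives the first assertion. ∎

### B.4 The oracle

Set

$$\theta_t=\begin{cases}e^{d(K_*-\tau)},&t\le t_*,\\ e^{d(K_*-3\tau)},&t>t_*,\end{cases}\qquad\mathcal T_t=\{y:\ |m_{j,t}(y)|_j\le u_j(t)+\zeta\text{ for both }j\}.$$

Call $\xi$ *visible* at $(t,y)$ if $y\in\mathcal T_t$ and $f_{\xi,t}(y)\ge\theta_t$. We keep the visible terms of $F_t$, and replace the other terms by their average over a uniform word:

$$\hat F_t=\mathbf 1_{\mathcal T_t}\Bigl[\frac1N\sum_kf_{\xi^k,t}\mathbf 1\{f_{\xi^k,t}\ge\theta_t\}+\mathbb E_\xi\bigl[f_{\xi,t}\mathbf 1\{f_{\xi,t}<\theta_t\}\bigr]\Bigr].\tag{12}$$

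Define the vector field $\hat V_t$ by the same formula, with $\nabla f$ in place of $f$ outside the indicators. By (9), $|\hat V_t|\le L\sqrt d\,\hat F_t$.

For $t\le d$, let $t'$ be $t$ rounded down to a multiple of $e^{-c_1d}$, where $c_1$ is chosen below. Put

$$\hat s(t,y)=-y+\hat V_{t'}(y)/\hat F_{t'}(y),$$

with $0/0=0$. For $t>d$, put $\hat s(t,y)=-y$. An answer depends on the code only through the words visible at $(t',y)$.

**Proposition B.5.** For a suitable $c_1>0$, with probability $1-o(1)$ over the code,

$$\sup_{t>0}\mathbb E_{p_t}|\hat s(t,\cdot)-\nabla\log p_t|^2\le e^{-\Omega(d)}.$$

*Proof.* Fix $t$, and let $\|\cdot\|_1$ denote the norm of $L^1(\gamma)$. We first bound $\mathbb E\|F_t-\hat F_t\|_1$, where the expectation is over the code.

Since $\mathbb EF_t(y)=1$, the complement of $\mathcal T_t$ contributes $\gamma(\mathcal T_t^c)$. This is $e^{-\Omega(d)}$ by Hoeffding's inequality. On $\mathcal T_t$, the difference $F_t-\hat F_t$ is a centered average of $N$ independent copies of $f_{\xi,t}\mathbf 1\{f_{\xi,t}<\theta_t\}$.

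- If $t\le t_*$, its expected norm is at most $2\,\mathbb E_\xi\int f_{\xi,t}\mathbf 1\{f_{\xi,t}<\theta_t\}\,d\gamma$. This is $e^{-\Omega(d)}$ by Proposition B.3(1).
- If $t>t_*$, its variance at each point is at most $\theta_t/N\le e^{-\tau d}$.

By (9), the same estimates apply to $\nabla F_t-\hat V_t$, with an extra factor $L\sqrt d$ in the norm. Hence there is $c_1>0$ such that, for large $d$ and every $t$,

$$\mathbb E\bigl[\|F_t-\hat F_t\|_1+\|\nabla F_t-\hat V_t\|_1\bigr]\le e^{-3c_1d}.$$

There are at most $de^{c_1d}+1$ grid times. By Markov's inequality and a union bound, with probability $1-o(1)$ the bracket is at most $e^{-c_1d}$ at all of them.

Next, $|\partial_tm_{j,t}(y)|+|\partial_t\partial_ym_{j,t}(y)|=O(1+|y|)$. Each coordinate under $f_{\xi,t}\gamma$ has a bounded first moment. It follows that $\|\partial_tF_t\|_1+\|\partial_t\nabla F_t\|_1=O(d^{3/2})$. Therefore, for all $t\le d$,

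$$\|F_t-\hat F_{t'}\|_1+\|\nabla F_t-\hat V_{t'}\|_1=O(d^{3/2}e^{-c_1d}).$$

Write $v=\nabla F_t/F_t$ and $\hat v=\hat V_{t'}/\hat F_{t'}$. Both are bounded by $L\sqrt d$, and

$$F_t(v-\hat v)=(\nabla F_t-\hat V_{t'})+(\hat F_{t'}-F_t)\hat v.$$

Thus $\mathbb E_{p_t}|v-\hat v|^2\le2L\sqrt d\,\|F_t(v-\hat v)\|_1\le e^{-\Omega(d)}$. For $t>d$, the claim follows directly from (9). ∎

## Appendix C. Proofs for Section 3

It suffices to prove Theorem 3.1 and (7) when $29$ divides $d$. For other dimensions, append at most $28$ independent standard Gaussian coordinates, with their exact scores. This changes neither $W_2$ nor the flow cost. A sampler for the padded instance yields one for the original instance, at no greater cost, by simulating and then discarding these coordinates. Only $c$ needs to be adjusted.

### C.1 Proof of Theorem 3.1

The velocity in (1) is smooth, has bounded spatial derivatives, and obeys (9). The flow and its limit are therefore well defined.

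**Step 1: the flow keeps its component until $t_*$.** Let $\pi_k(t,y)=f_{\xi^k,t}(y)/(NF_t(y))$ be the posterior probability of component $k$. For $t\le t_*$,

$$1-\pi_1\le\mathbf 1\{f_{\xi^1,t}<\theta_t\}+\theta_t^{-1}\sum_{k\ne1}f_{\xi^k,t}.$$

Average this over the code and over $y\sim f_{\xi^1,t}\gamma$. By symmetry and Proposition B.3(1),

$$\mathbb E\Bigl[1-\sum_k\pi_k(t,Y_t)^2\Bigr]\le e^{-\Omega(d)}+N/\theta_t\le e^{-\Omega(d)}.\tag{13}$$

Put $\lambda_k=\frac d{dt}\log f_{\xi^k,t}(Y_t)$. By (9) and the bound on $\partial_tm_{j,t}$, we have $\max_k|\lambda_k|=O(d+\sum_i|Y_{t,i}|)$. This has $L^2$ norm $O(d)$. Along the flow, $\dot\pi_k=\pi_k\sum_l\pi_l(\lambda_k-\lambda_l)$, so

$$\sum_k|\dot\pi_k|\le2\max_k|\lambda_k|\Bigl(1-\sum_k\pi_k^2\Bigr).$$

Integrating in time and applying Cauchy–Schwarz with (13) gives

$$\mathbb E\sum_k|\pi_k(0,Y_0)-\pi_k(t_*,Y_{t_*})|\le e^{-\Omega(d)}.$$

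By Markov's inequality, for all but an $o(1)$ fraction of codes, the same expectation conditional on the code is $o(1)$. Call a code *good* if it has this property and satisfies Proposition B.4. A code is good with probability at least $1/2-o(1)$.

**Step 2: the displacement until $t_*$.** Fix a good code. Given the trajectory, draw labels $k_0\sim\pi(0,Y_0)$ and $k_*\sim\pi(t_*,Y_{t_*})$ by a maximal coupling. They agree with probability $1-o(1)$.

Conditionally on its own label, each of $Y_0$ and $Y_{t_*}$ has the law of the corresponding component. Parts (2) and (3) of Proposition B.3 thus supply the hypotheses of Proposition B.2, with $x=Y_0$ and $z=Y_{t_*}$, with probability $1-o(1)$. Hence

$$\|Y_0-Y_{t_*}\|^2\ge(0.9995-o(1))\Lambda d.$$

For an upper bound, note that $\nabla\log F_t=\sum_k\pi_k\nabla\log f_{\xi^k,t}$. By Jensen's inequality, block $j$ of $\dot Y_t$ has mean square at most $n_jI_j(t)$. Integrating each block separately gives $\|Y_0-Y_{t_*}\|^2\le\Lambda_+d$.

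**Step 3: the remaining displacement.** Lemma A.1, Proposition B.4 and (11) give

$$\|Y_\infty-Y_{t_*}\|\le\sqrt{10\tau d}\le10^{-4}\sqrt{\Lambda d}.$$

Combining the three steps with Propositions B.1 and B.4, every good code satisfies, for large $d$,

$$1.14\,W_2^2(p,\gamma)\le0.999\,\Lambda d\le\mathrm{Cost}_{\rm ODE}(p)\le1.002\,\Lambda d.\tag{14}$$

The flow cost is positive, so $p\ne\gamma$. ∎

### C.2 Proof of Theorem 3.2

Use the random code and the oracle of Appendix B.4, and let $Q\le e^{\tau d/2}$.

**Step 1: a fixed query rarely exposes an aligned word.** Fix a regular $z$, and let $\xi$ be uniform. We claim that, for every $(t,y)$,

$$N\,\mathbb P(\xi\text{ is visible at }(t,y)\text{ and aligned with }z)\le4e^{-\tau d}.\tag{15}$$

For $t\le t_*$, Markov's inequality bounds the left side by $N/\theta_t\le2e^{-\tau d}$.

For $t>t_*$, we may assume $y\in\mathcal T_t$. Let $\mathbb P_y$ have density $\xi\mapsto f_{\xi,t}(y)$ with respect to the uniform law. The left side of (15) is at most $(N/\theta_t)\,\mathbb P_y(\xi\text{ is aligned with }z)$. Under $\mathbb P_y$, the signs are independent with means $m_{j,t}(y_i)$. By Cauchy–Schwarz and the monotonicity of $u_j$,

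$$\mathbb E_yS_j(\xi,z)\le(u_j(t_*)+\zeta)(h_j+\zeta).$$

Hoeffding's inequality bounds the probability of alignment by

$$\sum_je^{-n_j\zeta^2/2}\le2e^{-d\zeta^2/29}\le2e^{-2\tau d}.$$

Since $N/\theta_t\le2e^{\tau d}$, this proves (15).

Hoeffding's and Markov's inequalities also give, for every fixed $x$,

$$\mathbb P(\xi\text{ is aligned with }z)\le2e^{-2\tau d},\qquad N\,\mathbb P(x\text{ fits }\xi)\le2e^{-\tau d}.\tag{16}$$

**Step 2: adaptivity does not help.** Generate each training sample from a uniform component index and independent auxiliary randomness, all drawn in advance. Condition on these variables, on the sampler's internal randomness, and on a regular seed $Z=z$. Only the code remains random.

For $D\subseteq\{1,\dots,N\}$, let $\mathcal R(D)$ be the run in which the words indexed by $D$ are deleted. Their terms are omitted from the sums defining $\hat F$ and $\hat V$, and a training sample with index in $D$ is replaced by zero. The true run is $\mathcal R(\varnothing)$.

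Let $D_z$ index the words aligned with $z$. By induction on the calls, $\mathcal R(\varnothing)$ and $\mathcal R(D_z)$ coincide unless an aligned word is sampled, or is visible at a rounded query of $\mathcal R(D_z)$.

Fix an index $k$. The run $\mathcal R(D_z\cup\{k\})$ is a function of the other words, so its queries and output are independent of $\xi^k$. It equals $\mathcal R(D_z)$ whenever $\xi^k$ is aligned. We may therefore apply (15) to each of its queries and the second bound of (16) to its output, and then sum over $k$. The first bound of (16) handles the training samples. We obtain

$$\mathbb P(\hat X\text{ fits a codeword aligned with }z)\le4Qe^{-\tau d}+2Qe^{-2\tau d}+2e^{-\tau d}=o(1).$$

Remove the conditioning, using Proposition B.3(4), and apply Markov's inequality over the code. For all but an $o(1)$ fraction of codes,

$$\mathbb P(Z\text{ is not regular, or }\hat X\text{ fits a codeword aligned with }Z)=o(1).\tag{17}$$

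Fix a good code that satisfies both (17) and Proposition B.5.

**Step 3: the cost.** Take $c\le\min\{\tau/2,\ \delta/100,\ \Lambda/200,\ 1\}$, small enough that the oracle has error at most $e^{-cd}$.

If $W_2(\mathrm{Law}(\hat X),p)\le c\sqrt d$, we can couple $\hat X$ with $X\sim p$ so that

$$\mathbb P(|\hat X-X|>\delta\sqrt d)\le10^{-4}.$$

By Proposition B.3(2), $\hat X$ fits some codeword with probability at least $1-10^{-4}-o(1)$. By (17), outside a further event of probability $o(1)$, the seed is regular and this word is not aligned with it. Proposition B.2 gives

$$\mathbb E|\hat X-Z|^2\ge(1-10^{-4}-o(1))\cdot0.9995\,\Lambda d\ge0.999\,\Lambda d.$$

Together with (14), this proves (7).

**Step 4: the correlation.** This step applies to the padded instances as well. By (7) and Step 3, for large $d$,

$$\mathbb E|\hat X-Z|^2-W_2^2(p,\gamma)\ge\Lambda d/10.$$

Since $m_{j,0}$ is odd, $\mathbb E_p|X|^2=d$. Hence $G(p)\le d$ and $\mathbb E|\hat X|^2\le(1+c)^2d\le(1+3c)d$. By (4),

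$$\mathbb E\langle\hat X,Z\rangle\le G(p)-\frac{\Lambda d}{20}+\frac{3cd}2\le G(p)-cd\le(1-c)G(p).\qquad∎$$

## Appendix D. Proofs for Section 4

### D.1 Proof of Proposition 4.1

Put $\beta=1-\eta^2$. Differentiating the posterior gives $\nabla\phi_\sigma=(I-A_\sigma)/\sigma$. Since $p$ has compact support, the spatial derivatives of $\phi_\sigma$ are bounded on $[\sigma_-,\sigma_+]$. Thus (2) has a smooth stochastic flow, and the integrations by parts below are justified.

**Step 1: correlation in terms of the Jacobian.** Let $J_\sigma$ be the Jacobian of the flow from $\sigma$ to $\sigma_+$, evaluated at $U_\sigma$. Put $\psi_\sigma(y)=\mathbb E[U_{\sigma_+}\mid U_\sigma=y]$. Then $\psi_\sigma(U_\sigma)$ is a martingale, and $\nabla\psi_\sigma(U_\sigma)=\mathbb E[J_\sigma\mid U_\sigma]$.

Integration by parts gives $\mathbb E\langle\phi_\sigma,\psi_\sigma\rangle=\sigma\,\mathbb E\operatorname{div}\psi_\sigma$. By Itô's product rule,

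$$\frac d{d\sigma}\mathbb E\langle U_\sigma,U_{\sigma_+}\rangle=\beta\,\mathbb E\langle\phi_\sigma,\psi_\sigma\rangle+2\eta^2\sigma\,\mathbb E\operatorname{div}\psi_\sigma=(1+\eta^2)\sigma\,\mathbb E\operatorname{tr}J_\sigma.\tag{18}$$

Let $\tilde J_\sigma=(\sigma/\sigma_+)^\beta J_\sigma$, and abbreviate $A=A_\sigma(U_\sigma)\succeq0$. Along each path,

$$\sigma\,\partial_\sigma\tilde J_\sigma=\beta\tilde J_\sigma A,\qquad\tilde J_{\sigma_+}=I.$$

It follows that $\tilde J_\sigma\tilde J_\sigma^\top$ is nondecreasing in $\sigma$, so $\tilde J_\sigma$ is an invertible contraction. Define

$$P_\sigma=(\tilde J_\sigma^\top\tilde J_\sigma)^{1/2},\qquad\Phi_\sigma=\operatorname{tr}(I-P_\sigma)\in[0,d].$$

Then $\operatorname{tr}\tilde J_\sigma\le d-\Phi_\sigma$. Integrate (18), using

$$\mathbb E|U_{\sigma_+}|^2\ge d\sigma_+^2=d(1+\eta^2)\int_0^{\sigma_+}\sigma(\sigma_+/\sigma)^\beta\,d\sigma.$$

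This yields

$$\mathbb E\langle U_{\sigma_-},U_{\sigma_+}/\sigma_+\rangle\ge(\sigma_-/\sigma_+)^{\eta^2}\int\mathbb E\Phi_\sigma\,d\sigma.\tag{19}$$

Here and in the next step, integrals run over $[\sigma_-,\sigma_+]$.

**Step 2: comparison with the denoising error.** Differentiating the trace of the square root gives $\sigma\Phi_\sigma'=-\beta\operatorname{tr}(P_\sigma A)$. Since $\Phi_{\sigma_+}=0$, integration by parts gives

$$\int\Phi_\sigma\,d\sigma\ge\beta\int\operatorname{tr}(P_\sigma A)\,d\sigma-d\sigma_-.$$

The inequalities $\operatorname{tr}\bigl[(\beta A-(I-P_\sigma))^2\bigr]\ge0$ and $(I-P_\sigma)^2\preceq I-P_\sigma$ imply

$$2\beta\operatorname{tr}(P_\sigma A)+\Phi_\sigma\ge2\beta\operatorname{tr}A-\beta^2\operatorname{tr}A^2.$$

Combining the last two displays,

$$3\int\Phi_\sigma\,d\sigma\ge\int(2\beta\operatorname{tr}A-\beta^2\operatorname{tr}A^2)\,d\sigma-2d\sigma_-.\tag{20}$$

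Let $M=\int e(\sigma)\sigma^{-2}d\sigma=\int\mathbb E\operatorname{tr}A\,d\sigma$. Since $e(\sigma)\le\min\{d\sigma^2,1\}$, Lemma A.3 gives

$$M\ge G(p)-d\sigma_--\frac1{\sigma_+},\qquad\int\mathbb E\operatorname{tr}A^2\,d\sigma=\int\frac{e'(\sigma)}{2\sigma}\,d\sigma\le\frac M2+\frac1{2\sigma_+}.$$

Take expectations in (20) and use $2\beta-\beta^2/2\ge3\beta/2$. We obtain

$$\int\mathbb E\Phi_\sigma\,d\sigma\ge\frac\beta2G(p)-2d\sigma_--\frac1{\sigma_+}.$$

Substituting into (19) finishes the proof. ∎

### D.2 Proof of Theorem 4.1

The error of $\hat\phi$ is invariant under a common rescaling of data and noise, so assume $R=1$. Below, $O(\cdot)$ hides universal constants. Let $u=\varepsilon/(C_0d)$ with $C_0$ large, and set

$$\sigma_-=u,\qquad\sigma_+=u^{-4},\qquad T=\log(\sigma_+/\sigma_-),\qquad\eta^2=u/T.$$

Run (3) on a geometric grid from $\sigma_+$ to $\sigma_-$, with logarithmic step $\Delta\le1$. Let $\hat U$ be the last iterate, let $\Pi$ be the projection onto the ball of radius $1/u$, and output $\hat X=\Pi\hat U$.

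We first suppose that $p$ has compact support. The discretization argument follows the Girsanov method of Chen et al. (2023).

**Step 1: increments of the predictor.** In the time variable $s=\log(\sigma_+/\sigma)$, the reversal of (2) is

$$dU=-(1+\eta^2)\sigma\phi_\sigma(U)\,ds+\sqrt2\,\eta\sigma\,d\bar B_s$$

(Haussmann and Pardoux, 1986). Let $W=(y-X)/\sigma$ under the posterior given $X+\sigma Z=y$. Differentiating the posterior weights gives

$$\sigma\partial_\sigma\phi=-\phi+\mathrm{Cov}(W,|W|^2\mid y),\qquad\sigma\nabla\phi=I-\mathrm{Cov}(W\mid y),$$

$$\sigma^2\sum_i\partial_i^2\phi=\mathbb E\bigl[(W-\phi)|W-\phi|^2\mid y\bigr].$$

By Itô's formula, the drift of $\phi_\sigma(U)$ is therefore $O(1+\mathbb E[|W|^3\mid y])$. When $y\sim q_\sigma$, the vector $W$ is standard Gaussian. So the drift has mean square $O(d^3)$, and the martingale part has expected quadratic variation $O(d^2)$ per unit time. Within one step, the increment of $\phi_\sigma(U)$ thus has mean square $O(d^3\Delta)$.

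**Step 2: the joint law.** On step $k$, put

$$v_s=\frac{1+\eta^2}{\sqrt2\,\eta}\bigl(\hat\phi_{\sigma_k}(U_{\sigma_k})-\phi_\sigma(U_\sigma)\bigr).$$

The grid values of $U$ obey recursion (3), driven by $\bar B+\int v_s\,ds$ in place of a Brownian motion. By convexity, the initial laws satisfy $\mathrm{KL}(q_{\sigma_+}\|\mathcal N(0,\sigma_+^2I))\le1/(2\sigma_+^2)$. Apply Lemma A.2 conditionally on $U_{\sigma_+}$, followed by the chain rule and data processing:

$$\mathrm{KL}\bigl(\mathrm{Law}(U_{\sigma_+},U_{\sigma_-})\,\big\|\,\mathrm{Law}(\sigma_+Z,\hat U)\bigr)\le\frac{u^8}2+\frac T{\eta^2}\,O(\varepsilon_{\rm sc}^2+d^3\Delta).$$

Here $T/\eta^2=T^2/u=O(u^{-2})$. If $\varepsilon_{\rm sc}^2$ and $d^3\Delta$ are at most a small constant times $u^{10}$, the right side is at most $u^8$. This takes $O(d^3u^{-11})$ steps. By Pinsker's inequality, the two pairs can then be coupled to agree outside an event of probability $u^4$.

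**Step 3: the two guarantees.** We have $\mathbb E|U_{\sigma_-}|^4=O(1)$ and $|\Pi y-y|\le u|y|^2$. Hence $\|\Pi U_{\sigma_-}-U_{\sigma_-}\|=O(u)$. Under the coupling, $\|\hat X-\Pi U_{\sigma_-}\|\le2u$. Since $W_2(q_{\sigma_-},p)\le u\sqrt d$, we obtain

$$W_2(\mathrm{Law}(\hat X),p)=O(u\sqrt d).$$

Both $Z$ and $U_{\sigma_+}/\sigma_+$ have $L^2$ norm at most $\sqrt{d+1}$. By Cauchy–Schwarz, the exceptional event and the projection each change the correlation by $O(u\sqrt d)$. Proposition 4.1, with $(\sigma_-/\sigma_+)^{\eta^2}=e^{-u}$ and $G(p)\le\sqrt d$, now gives

$$\mathbb E\langle\hat X,Z\rangle\ge\tfrac12G(p)-O(ud).$$

Both errors are at most $\varepsilon$ when $C_0$ is large.

**Step 4: unbounded support.** Condition $p$ on $E_n=\{|X|\le n\}$. This gives a law $p^{(n)}$ with fourth moment at most one, noised laws $q^{(n)}_\sigma$, and predictors $\phi^{(n)}_\sigma$.

Write $\pi(y)=\mathbb P(E_n\mid X+\sigma Z=y)$, and let $\bar\phi$ be the predictor conditional on $E_n^c$. Then $\phi-\phi^{(n)}=(1-\pi)(\bar\phi-\phi^{(n)})$. Jensen's inequality gives

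$$\mathbb P(E_n)\,\mathbb E_{q_\sigma^{(n)}}|\phi-\phi^{(n)}|^2\le2\,\mathbb E\bigl[|Z|^2(1-\pi)\bigr]+2\,\mathbb E\bigl[|Z|^2\mathbf 1_{E_n^c}\bigr].$$

The right side tends to zero by Cauchy–Schwarz, because $\mathbb E(1-\pi)=\mathbb P(E_n^c)\to0$. Moreover, $q^{(n)}_\sigma\le q_\sigma/\mathbb P(E_n)$. At the finitely many grid points, the same estimate $\hat\phi$ therefore has error at most $\varepsilon_{\rm sc}+o(1)$ for $p^{(n)}$.

After increasing $C$, Steps 1–3 apply to $p^{(n)}$ for all large $n$, with the sampler unchanged. Finally, $W_2(p^{(n)},p)\to0$, and hence $G(p^{(n)})\to G(p)$ by (4). Letting $n\to\infty$ proves the theorem. ∎
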